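# A short proof of asymptotic normality for profiled quantile estimating equations under a stable spline design

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Li and Lian (2018) stated an asymptotic normality theorem for the profiled estimating equations estimator of the index vector in the adaptive varying-coefficient linear quantile model. We obtain the same limit law, for the same estimator, smoothness exponents and numbers of knots, by a shorter argument based on convexity and one self-normalized deviation inequality. We take the parameter set to be compact and impose the conditional density bounds in a neighborhood of the quantile. We also assume a stability condition on the spline design, in place of an eigenvalue bound that the original proof uses but does not list. This condition is verified for a class of designs, and an example shows that it cannot be deleted.

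**Keywords** Asymptotic normality · Check loss · Polynomial splines · Self-normalization · Single-index model

## 1 Introduction

Varying-coefficient models with an estimated index were developed for mean regression by Fan et al. (2003) and Lu et al. (2007). For conditional quantiles, single-index models were studied with kernels by Wu et al. (2010) and Kong and Xia (2012), and with profiled splines by Ma and He (2016). Zhao et al. (2017) and Li and Lv (2018) gave spline methods for quantile models with index-dependent coefficients.

We are concerned with the model

$$Y=g_0(X^{\mathrm T}\beta_0)+\sum_{j=1}^p g_j(X^{\mathrm T}\beta_0)X_j+e,\qquad P(e\le 0\mid X)=\tau. \tag{1}$$

Zhao et al. (2018), henceforth ZLL, estimate $\beta_0$ from bias-corrected estimating equations. Their Theorem 1 asserts root-$n$ asymptotic normality without undersmoothing, and theirs is the only proof of it that we know. It adapts the method of He and Shi (1994) to approximate the check loss uniformly in the index, which takes four lemmas. It also treats the fitted splines as members of fixed Hölder balls, differentiates the profiled coefficient functions in $\beta$, and omits the argument for the rate of the estimated bias correction.

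Our proof needs none of these steps. On a finite sample, splines in an arbitrary index lie in a limited number of low-dimensional linear spaces. This gives one deviation inequality that holds for all indices and all coefficient values at once. With convexity it yields the rate of the quantile fit in a few lines. The same inequality controls the bias correction and the remainder of the estimating equations.

The hypotheses need a comment. We keep assumptions (A1)–(A6) of ZLL, with a compact parameter set and with density bounds that hold near the quantile, as their proof requires. Their proof also uses an unlisted lower bound on the eigenvalues of the spline design matrix. We replace it by a weaker stability condition, (A7). We do not prove the theorem under (A1)–(A6) alone: Proposition 2 shows that it is then false for some choices of the spline fit.

The ingredients are known. Our deviation inequality is an elementary version of one in Panchenko (2003, Sect. 3). It uses the symmetrization of Vapnik and Chervonenkis (1971) and the counting of partitions familiar from Györfi et al. (2002, Chap. 13). Locating a convex M-estimator by the sign of its score on a sphere is a device of Portnoy (1984) and He and Shao (2000); see Belloni et al. (2019) for series quantile regression. The use of orthogonality with $n^{-1/4}$ rates follows Newey (1994), Chen et al. (2003) and Belloni et al. (2015). The last step, which ZLL also use, goes back to Pakes and Pollard (1989). Our contribution is to combine these so that the uniform approximation of the loss becomes unnecessary.

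Section 2 defines the estimator and states the theorem, Sect. 3 examines the design condition, and Sect. 4 contains closing remarks. All proofs are in the Appendix.

## 2 Methods

### 2.1 The estimating equations

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $p\ge2$ fixed. Write $Z=(1,X^{\mathrm T})^{\mathrm T}$, $z=(1,x^{\mathrm T})^{\mathrm T}$, $\psi_\tau(t)=\tau-\mathbf 1\{t\le0\}$ and $\rho_\tau(t)=t\psi_\tau(t)$. The conditional distribution function and density of $Y$ are $F(\cdot|x)$ and $f(\cdot|x)$. A unit vector $\beta$ with $\beta_1>0$ is parametrized by $\beta^{(-1)}=(\beta_2,\dots,\beta_p)^{\mathrm T}$, with Jacobian $J=J(\beta)=\partial\beta/\partial\beta^{(-1)}$.

For each $\beta$, let $g(u;\beta)$ minimize $E[\rho_\tau(Y-Z^{\mathrm T}g)\mid X^{\mathrm T}\beta=u]$ over $g\in\mathbb R^{p+1}$, and put

$$q_\beta(x)=z^{\mathrm T}g(x^{\mathrm T}\beta;\beta),\qquad f_\beta(x)=f(q_\beta(x)|x).$$

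Write $g'=\partial g/\partial u$. Let $H(u;\beta)$ minimize $E[f_\beta(X)|XZ^{\mathrm T}g'(u;\beta)-HZ|^2\mid X^{\mathrm T}\beta=u]$ over $p\times(p+1)$ matrices, and put

$$D_\beta(x)=J^{\mathrm T}\{xz^{\mathrm T}g'(x^{\mathrm T}\beta;\beta)-H(x^{\mathrm T}\beta;\beta)z\}.$$

We write $q_0,f_0,D_0$ when $\beta=\beta_0$, so that $q_0$ is the conditional $\tau$-quantile of $Y$.

Let $\mathcal M_\beta$ consist of the functions $z^{\mathrm T}h(x^{\mathrm T}\beta)$ with $h$ bounded and measurable. The first-order conditions of the two minimizations give

$$E[m(X)\psi_\tau(Y-q_\beta(X))]=0,\qquad E[m(X)f_\beta(X)D_\beta(X)]=0,\qquad m\in\mathcal M_\beta. \tag{2}$$

The population estimating function is $\Phi(\beta)=E[D_\beta(X)\psi_\tau(Y-q_\beta(X))]$, and $\Phi(\beta_0)=0$.

### 2.2 The estimator and its limit law

We use two spaces of splines of order $s$, with dimensions $K$ and $L$. Their knots are equally spaced on a nonrandom interval that contains the values of $X^{\mathrm T}\beta$. This interval may depend on $\beta$, but lies in a fixed bounded interval $I$. Let $\mathcal S_\beta$ and $\mathcal T_\beta$ consist of the functions $z^{\mathrm T}h(x^{\mathrm T}\beta)$ for which the entries of $h$ lie in the first and the second spline space, respectively.

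Let $\hat q_\beta(x)=z^{\mathrm T}\hat g(x^{\mathrm T}\beta;\beta)$ be any minimizer of $\sum_i\rho_\tau(Y_i-q(X_i))$ over $q\in\mathcal S_\beta$. Let $\hat H(x^{\mathrm T}\beta;\beta)z$ be a coordinatewise least squares fit of $xz^{\mathrm T}\hat g'(x^{\mathrm T}\beta;\beta)$ in $\mathcal T_\beta$, with weights $f_\beta(X_i)$. As in the theory of ZLL, these weights are known. Define $\hat D_\beta$ by putting $\hat g,\hat H$ in the formula for $D_\beta$, and set

$$\Phi_n(\beta)=\frac1n\sum_{i=1}^n\hat D_\beta(X_i)\,\psi_\tau(Y_i-\hat q_\beta(X_i)). \tag{3}$$

The estimator is any $\hat\beta$ in the parameter set $\mathcal B$ such that

$$|\Phi_n(\hat\beta)|\le\inf_{\beta\in\mathcal B}|\Phi_n(\beta)|+o_p(n^{-1/2}). \tag{4}$$

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $L_2$ norm under the law of $(X,Y)$, and $\|\cdot\|_\infty$ is the supremum norm. We write $\mathcal C^\alpha(M)$ for the Hölder ball on $I$ with exponent $\alpha$ and radius $M$, and put $N=K+L$. Positive constants $c,C$ depend on neither $n$ nor $\beta$, and may change between occurrences.

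**(A1)** $X$ has a bounded density, whose support $\mathcal X$ is bounded and convex.

**(A2)** $\mathcal B$ is a compact subset of $\{|\beta|=1,\ \beta_1>0\}$, with $\beta_0$ in its relative interior. For some $\eta_0>0$, we have $c\le f(y|x)\le C$ and $|\partial_yf(y|x)|\le C$ whenever $x\in\mathcal X$, $\beta\in\mathcal B$ and $|y-q_\beta(x)|\le\eta_0$.

**(A3)** The entries of $g(\cdot;\beta)$ lie in $\mathcal C^\alpha(M)$ and those of $H(\cdot;\beta)$ in $\mathcal C^{\alpha'}(M)$, where $\alpha>5/2$ and $\alpha'>1/2$. The functions $g,g',H$ are continuous in $\beta$.

**(A4)** For every $\eta>0$, $|\Phi(\beta)|$ is bounded away from zero on $\{\beta\in\mathcal B:|\beta-\beta_0|\ge\eta\}$.

**(A5)** The eigenvalues of $E[D_\beta D_\beta^{\mathrm T}]$ lie in $[c,C]$ for $\beta\in\mathcal B$.

**(A6)** $K\asymp n^{1/(2\alpha+1)}$, $L\asymp n^{1/(2\alpha'+1)}$ and $s\ge\max(\alpha,\alpha')$.

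**(A7)** There is a sequence $\xi_n$ with $\xi_n^2N\log n/n\to0$ such that, for all $\beta\in\mathcal B$:

1. $\|m\|_\infty\le\xi_n\|m\|$ for $m\in\mathcal S_\beta\cup\mathcal T_\beta$;
2. for every vector $h$ of splines from the first space, there is $t\in\mathcal T_\beta^p$ such that $d=xz^{\mathrm T}h'(x^{\mathrm T}\beta)-t$ satisfies $\|d\|+\|d\|_\infty/\xi_n\le CK\|z^{\mathrm T}h(x^{\mathrm T}\beta)\|$.

Assumptions (A1)–(A6) are those of ZLL with three points made explicit. First, ZLL define $\mathcal B$ as the open hemisphere but call it compact, and their proof needs $J$ to be bounded. Passing to a compact subset is the usual remedy (Wang and Yang 2007). Second, they state the density bounds at $q_\beta(x)$ but use them in expansions around that point. Third, their approximation rates presuppose the bound on $s$.

Assumption (A7) replaces an inequality used without justification in the proof of their Lemma 3. In population form, that inequality reads

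$$\|z^{\mathrm T}h(x^{\mathrm T}\beta)\|\ge c|\theta|, \tag{5}$$

where $\theta$ lists the coefficients of $h$ in B-splines normalized to sum to $\sqrt K$. By (A1) and the derivative formula for B-splines, (5) for the two bases implies (A7) with $\xi_n=C\sqrt N$ and $t=0$, for all $\alpha>5/2$ and $\alpha'>1/2$.

We cannot just assume (5), because it fails for $h(u)=(-u,\beta^{\mathrm T})^{\mathrm T}$. This is the collinearity noted by Fan et al. (2003). Assumption (A7) keeps only the consequences of (5) that are needed, and it tolerates the collinearity. Its first part is the usual supremum norm condition of series estimation (Newey 1997).

**Theorem 1** *Suppose that* (A1)–(A7) *hold, and let $\Psi_1=E[f_0D_0D_0^{\mathrm T}]$ and $\Psi_2=\tau(1-\tau)E[D_0D_0^{\mathrm T}]$. Then*

$$\sqrt n\,(\hat\beta^{(-1)}-\beta_0^{(-1)})\xrightarrow{d}N(0,\Psi_1^{-1}\Psi_2\Psi_1^{-1}),$$

*and, with $J=J(\beta_0)$,*

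$$\sqrt n\,(\hat\beta-\beta_0)\xrightarrow{d}N(0,J\Psi_1^{-1}\Psi_2\Psi_1^{-1}J^{\mathrm T}).$$

These are the matrices of ZLL, once a stray factor $Z$ is removed from their printed formulas. The collinearity leaves the individual $g_j$ unidentified, so we state the nonparametric rate for the fitted quantile function.

**Corollary 1** *Under* (A1)–(A7), $\|\hat q_{\hat\beta}-q_0\|^2=O_p(n^{-2\alpha/(2\alpha+1)}\log n)$.

## 3 Examples

The results of this section are not used in the proof of Theorem 1.

### 3.1 Designs that satisfy (A7)

**Proposition 1** *Assume* (A1) *and* (A6), *with $p/2<\alpha'\le\alpha$. Suppose that the density of $X$ is bounded away from zero on $\mathcal X$, and that the knots are equally spaced on $\{x^{\mathrm T}\beta:x\in\mathcal X\}$. Then* (A7) *holds with $\xi_n=CN^{p/2}$.*

This includes uniform distributions on cubes and balls, where the density of the index can vanish at the ends of its range.

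### 3.2 The need for a design condition

Take $p=2$ and $\tau=1/2$. Let $X$ have density proportional to $(1-|x|^2)^\kappa$ on the unit disc. Let $Y=X_1X_2+e$, with $e$ uniform on $[-2,2]$ and independent of $X$. Put $\beta_0=(1,0)^{\mathrm T}$ and $\mathcal B=\{(\cos\phi,\sin\phi)^{\mathrm T}:|\phi|\le\pi/8\}$, and use cubic splines on $[-1,1]$.

**Proposition 2** *In this model the following statements hold.*

(a) *If $\kappa=0$ and $\alpha=\alpha'=4$, then* (A1)–(A7) *hold.*

(b) *If $\kappa=13/2$, $\alpha=3$ and $\alpha'=4$, then* (A1)–(A6) *hold. However, for any fixed $\beta_*\in\mathcal B$, with probability tending to one the minimizer $\hat g(\cdot;\beta_*)$ can be chosen so that $\Phi_n(\beta_*)=0$.*

In case (b), the inconsistent estimator $\hat\beta=\beta_*\neq\beta_0$ satisfies (4). Hence (A7) cannot be deleted from Theorem 1.

## 4 Discussion

The proof uses a single inequality for all estimated functions. Donsker's theorem enters once, for a nonrandom family. No bound on the spline coefficients and no differentiability of $g(u;\beta)$ in $\beta$ is needed.

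Assumption (A7) is a real restriction, and we have verified it only in the setting of Proposition 1. The failure in Proposition 2 comes from isolated observations, at which the check loss does not determine $\hat g'$. We do not know whether a particular choice of minimizer would remove the need for (A7). We have also not treated estimated weights.

## Appendix: Technical proofs

Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure. Estimated functions are held fixed when $P$ is applied. Put

$$\|h\|_n=(P_n|h|^2)^{1/2},\qquad\|h\|_+=\|h\|+\|h\|_n.$$

Vector functions are treated coordinatewise. For a function $q$ of $x$, write $F(q)=F(q(x)|x)$ and $\psi_q=\psi_\tau(y-q(x))$, and let $\psi_0=\psi_{q_0}$.

Set $a=\min(\alpha-1,\alpha')>1/2$ and $\epsilon_k=(k\log n/n)^{1/2}$. By (A6), $K^{-\alpha}\le C\epsilon_K$ and

$$r_n:=K\epsilon_K+\epsilon_N+L^{-\alpha'}+N^{-a}=o(n^{-1/4}),\qquad(\epsilon_K^{1/2}+K^{-a})\,\epsilon_K=o(n^{-1/2}). \tag{6}$$

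Since $F$ is monotone and bounded, (A2) gives, for all real $t$,

$$\begin{gathered}|F(q_\beta+t)-F(q_\beta)|\le C|t|,\qquad|F(q_\beta+t)-F(q_\beta)-f_\beta t|\le Ct^2,\\ t\{F(q_\beta+t)-F(q_\beta)\}\ge c\min(t^2,|t|).\end{gathered} \tag{7}$$

It also gives $|f_\beta-f_b|\le C|q_\beta-q_b|$ for $\beta,b\in\mathcal B$.

**Proof of Theorem 1** The entries of $g,g',H$ lie in a Hölder ball of exponent $a$. Such a ball is covered by $\exp(C\eta^{-1/a})$ balls of radius $\eta$ in the supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1). Take $\eta=k^{-a}$, and also cover $\mathcal B$ by balls of radius $\eta^2$. Choosing one $\beta$ for each combination of balls that occurs gives a map $\beta\mapsto\beta[k]\in\mathcal B$, with at most $e^{Ck}$ values, such that

$$\|D_\beta-D_{\beta[k]}\|_\infty+\|f_\beta-f_{\beta[k]}\|_\infty\le Ck^{-a}. \tag{8}$$

Let $\mathcal P_k$ consist of the functions of $x$ that are polynomials of degree at most $2s$ on each of at most $k$ parallel slabs partitioning $\mathbb R^p$. The direction and position of the slabs are arbitrary. For $k\in\{K,N\}$, let $\mathcal F_k$ consist of the sums of at most two products $\pi w\chi$, where

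- $\pi\in\mathcal P_k$;
- $w$ is $1$, or a coordinate of some $D_{\beta[k]}$ or $f_{\beta[k]}D_{\beta[k]}$;
- $\chi$ is $1$, $\psi_q$, $\psi_q-\psi_0$ or $(\psi_q-\psi_0)^2$, with $q\in\mathcal P_K$.

Lemma 1 below shows that, with probability tending to one, for $k\in\{K,N\}$,

$$|(P_n-P)h|\le C\epsilon_k\|h\|_+\quad\text{for all }h\in\mathcal F_k, \tag{9}$$

$$\big|\|h\|_n-\|h\|\big|\le C\epsilon_k\|h\|_\infty\quad\text{whenever }h^2\in\mathcal F_k. \tag{10}$$

Proposition 3 below deduces that, on the same event and for all $\beta\in\mathcal B$,

$$\|\hat q_\beta-q_\beta\|\le C\epsilon_K,\qquad\|\hat D_\beta-D_\beta\|_+\le Cr_n. \tag{11}$$

We work on this event and abbreviate $\hat q=\hat q_\beta$, $\hat D=\hat D_\beta$ and $\hat\psi=\psi_{\hat q}$. Note that $\hat q\in\mathcal P_K$, $\hat D\in\mathcal P_N$ and $\Phi_n(\beta)=P_n[\hat D\hat\psi]$.

*Step 1 (consistency).* Since $D_\beta$ is uniformly bounded, (7), (9) and (11) give

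$$|\Phi_n(\beta)-\Phi(\beta)|\le|(P_n-P)[\hat D\hat\psi]|+\|\hat D-D_\beta\|+C\|\hat q-q_\beta\|\le Cr_n.$$

By (4), $|\Phi(\hat\beta)|\le|\Phi(\beta_0)|+o_p(1)=o_p(1)$. Hence $\hat\beta\to\beta_0$ in probability, by (A4).

In Steps 2 and 3, $\beta$ is any random element of $\mathcal B$ that tends to $\beta_0$ in probability, and $\delta=\beta^{(-1)}-\beta_0^{(-1)}$. By (A3) and dominated convergence,

$$\|D_\beta-D_0\|+\|f_\beta-f_0\|=o_p(1).$$

*Step 2 (the mean).* We show that

$$P[\hat D\hat\psi]=-\Psi_1\delta+o_p(n^{-1/2}+|\delta|). \tag{12}$$

The function $\tilde q(x)=z^{\mathrm T}g(x^{\mathrm T}\beta;\beta_0)$ belongs to $\mathcal M_\beta$. Uniformly in $x$,

$$\tilde q-q_0=W^{\mathrm T}\delta+O(|\delta|^2),\qquad W=J(\beta_0)^{\mathrm T}xz^{\mathrm T}g'(x^{\mathrm T}\beta_0;\beta_0).$$

Apply the first identity in (2) to $m=q_\beta-\tilde q$. Since $F(q_0)=\tau$ and $q_\beta-q_0$ is bounded, (7) gives

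$$\begin{aligned}c\|q_\beta-q_0\|^2&\le P[(q_\beta-q_0)\{F(q_\beta)-F(q_0)\}]\\&=P[(\tilde q-q_0)\{F(q_\beta)-F(q_0)\}]\le C|\delta|\,\|q_\beta-q_0\|.\end{aligned}$$

Therefore

$$\|q_\beta-q_0\|\le C|\delta|,\qquad\|\hat q-q_0\|\le C(\epsilon_K+|\delta|). \tag{13}$$

Now $P[\hat D\hat\psi]=-P[\hat D\{F(\hat q)-F(q_0)\}]$. Replacing $\hat D$ by $D_\beta$ costs at most $Cr_n(\epsilon_K+|\delta|)$. Linearizing both values of $F$ at $q_\beta$ then costs at most $C(\epsilon_K^2+|\delta|^2)$. Both errors are $o_p(n^{-1/2}+|\delta|)$ by (6).

Since $\hat q-\tilde q\in\mathcal M_\beta$, the second identity in (2) shows that the remaining term is

$$-P[f_\beta D_\beta(\hat q-q_0)]=-P[f_\beta D_\beta(\tilde q-q_0)]=-P[f_0D_0W^{\mathrm T}]\delta+o_p(|\delta|).$$

The coordinates of $W-D_0$ lie in $\mathcal M_{\beta_0}$, so $P[f_0D_0W^{\mathrm T}]=\Psi_1$. This proves (12).

*Step 3 (the fluctuation).* We show that

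$$(P_n-P)[\hat D\hat\psi]=P_n[D_0\psi_0]+o_p(n^{-1/2}+|\delta|). \tag{14}$$

With $D^\sharp=D_{\beta[N]}$, $D^\flat=D_{\beta[K]}$ and $\Delta=\hat\psi-\psi_0$, write

$$\hat D\hat\psi=D^\sharp\psi_0+(\hat D-D^\sharp)\hat\psi+D^\flat\Delta+(D^\sharp-D^\flat)\Delta,$$

and apply $P_n-P$ to each term.

By (8), the class $\{D_b\psi_0:b\in\mathcal B\}$ has supremum norm entropy $O(\eta^{-1/a})$ with $1/a<2$. Its bracketing integral is thus finite, and it is Donsker (van der Vaart 1998, Theorem 19.5). On a Donsker class, the empirical process is asymptotically continuous along random elements that converge in $L_2(P)$ (ibid., Lemma 19.24). Since $\|D^\sharp-D_0\|=o_p(1)$ and $P[D_0\psi_0]=0$, the first term contributes $P_n[D_0\psi_0]+o_p(n^{-1/2})$.

The second term lies in $\mathcal F_N$. By (8), (9) and (11), it contributes at most $C\epsilon_Nr_n=o(n^{-1/2})$.

For the last two terms, note that $|\Delta|=\Delta^2$ and $\|\Delta\|^2=P|F(\hat q)-F(q_0)|$. Hence (7), (10) and (13) give $\|\Delta\|_+^2\le C(\epsilon_K+|\delta|)$. Apply (9) with $k=K$ to the third term and (8) to the fourth. Together they contribute at most

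$$C\epsilon_K\|\Delta\|_++CK^{-a}\|\Delta\|_+^2\le C(\epsilon_K^{1/2}+K^{-a})(\epsilon_K+|\delta|),$$

which is $o_p(n^{-1/2}+|\delta|)$ by (6). This proves (14).

*Step 4 (conclusion).* Adding (12) and (14) gives

$$\Phi_n(\beta)=P_n[D_0\psi_0]-\Psi_1\delta+o_p(n^{-1/2}+|\delta|). \tag{15}$$

The matrix $\Psi_1$ is invertible by (A2) and (A5), and $\sqrt nP_n[D_0\psi_0]\xrightarrow{d}N(0,\Psi_2)$. The point $\tilde\beta$ with $\delta=\Psi_1^{-1}P_n[D_0\psi_0]$ lies in $\mathcal B$ with probability tending to one, and (15) gives $\Phi_n(\tilde\beta)=o_p(n^{-1/2})$. By (4), $\Phi_n(\hat\beta)=o_p(n^{-1/2})$ as well.

Applying (15) at $\hat\beta$ now yields first $\hat\beta^{(-1)}-\beta_0^{(-1)}=O_p(n^{-1/2})$, and then

$$\hat\beta^{(-1)}-\beta_0^{(-1)}=\Psi_1^{-1}P_n[D_0\psi_0]+o_p(n^{-1/2}).$$

This is the first assertion, and the delta method gives the second. Corollary 1 follows from (13). □

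**Proposition 3** *Assume* (A1)–(A3), (A6) *and* (A7). *For large $n$, inequalities* (9) *and* (10) *imply* (11) *for every $\beta\in\mathcal B$.*

*Proof* Fix $\beta$. By spline approximation of Hölder functions (de Boor 2001, Chap. XII), there are $\bar g$ and $\bar H$, with entries in the first and the second spline space, such that

$$\|\bar g-g\|_\infty\le CK^{-\alpha},\qquad\|\bar g'-g'\|_\infty\le CK^{1-\alpha},\qquad\|\bar H-H\|_\infty\le CL^{-\alpha'}.$$

Put $\bar q=z^{\mathrm T}\bar g(x^{\mathrm T}\beta)$. Since $\epsilon_N\xi_n\to0$, (10) and the first part of (A7) show that $\|\cdot\|$ and $\|\cdot\|_n$ differ by at most a factor $2$ on $\mathcal S_\beta\cup\mathcal T_\beta$.

Suppose that $\|\hat q-\bar q\|>A\epsilon_K$ for a constant $A$. Let $m=\lambda(\hat q-\bar q)$, with $\lambda\in(0,1)$ chosen so that $\|m\|=A\epsilon_K$. The empirical loss is convex and is minimized at $\hat q$, and $\psi_\tau$ is a subgradient of $\rho_\tau$. Hence $P_n[m\psi_{\bar q+m}]\ge0$.

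Also $\|m\|_\infty\le A\xi_n\epsilon_K\to0$, so (A2) applies between $q_\beta$ and $\bar q+m$. By (2) and (9),

$$0\le P_n[m\psi_{\bar q+m}]\le P[m\{F(q_\beta)-F(\bar q+m)\}]+C\epsilon_K\|m\|\le-c\|m\|^2+C\epsilon_K\|m\|,$$

where $c$ and $C$ do not depend on $A$. This is impossible for $A>C/c$. Thus $\|\hat q-\bar q\|\le C\epsilon_K$, and the first bound in (11) follows.

Next apply the second part of (A7) to $h=\hat g-\bar g$. By (10), the resulting $d$ satisfies $\|d\|_+\le CK\epsilon_K$. Consequently $\hat D=D_\beta+R-t$, where the coordinates of $t$ lie in $\mathcal T_\beta$ and

$$R=J^{\mathrm T}\{d+xz^{\mathrm T}(\bar g'-g')+(H-\bar H)z\},\qquad\|R\|_+\le Cr_n.$$

Fix one coordinate. The least squares normal equations give $P_n[f_\beta\hat Dt]=0$, so

$$c\|t\|_+^2\le P_n[f_\beta t^2]=P_n[f_\beta D_\beta t]+P_n[f_\beta Rt].$$

By (2), the first term on the right equals $(P_n-P)[f_\beta D_\beta t]$. Replacing $f_\beta D_\beta$ by its value at $\beta[N]$ and using (8) and (9) bounds it by $C(N^{-a}+\epsilon_N)\|t\|_+$. The second term is at most $Cr_n\|t\|_+$. Hence $\|t\|_+\le Cr_n$, which gives the second bound in (11). □

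**Lemma 1** *For $n\geq5$ and $k\in\{K,N\}$, inequalities* (9) *and* (10) *hold with probability at least $1-2/n$.*

*Proof* Fix any $2n$ points $(x_i,y_i)$. Half-spaces cut out at most $n^C$ subsets of them, so the slabs induce at most $n^{Ck}$ partitions. For a given partition, the vectors of values of $\pi\in\mathcal P_k$ lie in a linear space of dimension at most $Ck$.

When $q$ ranges over a linear space of dimension $\ell$, the sets $\{y\le q(x)\}$ cut out at most $(2n+1)^{\ell+2}$ subsets (van der Vaart and Wellner 1996, Lemma 2.6.15, with Sauer's lemma). Thus $\chi$ has at most $n^{CK}$ vectors of values, while $w$ has at most $e^{Ck}$. It follows that, for a nonrandom integer $\nu\le Ck$, the vectors of values of $\mathcal F_k$ lie in at most $n^\nu$ linear spaces of dimension at most $\nu$.

Write $V_i=(X_i,Y_i)$. Let $V_i'$ be an independent copy of the sample, with empirical measure $P_n'$ and norm $\|\cdot\|_n'$, and let $\sigma$ be a vector of independent random signs. Given both samples, the vectors $v(h)=(h(V_i)-h(V_i'))_{i\le n}$ again lie in at most $n^\nu$ spaces of dimension at most $\nu$.

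The unit sphere of each space has a $1/2$-net with at most $5^\nu$ points. The maximum of $\sigma^{\mathrm T}v$ over the sphere is at most twice its maximum over the net. Apply Hoeffding's inequality at level $(6\nu\log n)^{1/2}$ to all net points. Outside an event of probability $(5n)^\nu n^{-3\nu}\le1/n$,

$$|\sigma^{\mathrm T}v(h)|\le5(\nu\log n)^{1/2}|v(h)|\quad\text{for all }h\in\mathcal F_k.$$

Exchanging $V_i$ and $V_i'$ preserves the joint law and changes the sign of $v_i(h)$, so the signs may be dropped. With probability at least $1-1/n$, therefore,

$$|(P_n-P_n')h|\le5\epsilon_\nu(\|h\|_n+\|h\|_n')\quad\text{for all }h\in\mathcal F_k. \tag{16}$$

Suppose that the first sample admits an $h\in\mathcal F_k$ with $|(P_n-P)h|>12\epsilon_\nu\|h\|_+$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$ we have both $|(P_n'-P)h|\le2\|h\|/\sqrt n$ and $\|h\|_n'\le2\|h\|$. In that case (16) fails. Such an $h$ therefore exists with probability at most $2/n$, which proves (9). The events involved are measurable after completion, since $\mathcal F_k$ is a finite union of Borel families with Euclidean parameters.

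Finally, (9) applied to $h^2$ gives $\big|\|h\|_n^2-\|h\|^2\big|\le C\epsilon_k\|h\|_\infty\|h\|_+$. Division by $\|h\|_+$ gives (10). □

This completes the proof of Theorem 1. It remains to prove the statements of Sect. 3.

**Proof of Proposition 1** Let $Q$ be the part of $\mathcal X$ that lies over one knot interval of the first space. Consider homotheties centered at a point of $Q$ on the middle hyperplane of its slab. With ratio $c/K$, such a map takes $\mathcal X$ into $Q$, so $Q$ contains a ball of radius $c/K$. With a small constant ratio, it takes any cell a bounded number of steps away into $Q$. Nearby cells therefore have comparable volumes.

By the theorem of John (1948), $Q$ lies between an ellipsoid and its $p$-fold dilation. The semiaxes of this ellipsoid are at least $c/K$. Mapping it to the unit ball and using equivalence of norms gives, for polynomials $\pi$ of degree at most $s$,

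$$\sup_Q\pi^2\le\frac C{\operatorname{vol}Q}\int_Q\pi^2,\qquad\sup_Q|\nabla\pi|\le CK\sup_Q|\pi|. \tag{17}$$

The same argument applies to the second space. This proves the first part of (A7) with $\xi_n=CN^{p/2}$. The growth condition holds because $N\asymp L$ and $p<2\alpha'$.

For the second part, put $u=x^{\mathrm T}\beta$, $m=z^{\mathrm T}h(u)$, $\gamma(u)=\sum_{j\ge1}\beta_jh_j(u)$ and $\partial=\beta^{\mathrm T}\nabla$. Inside each cell,

$$\partial m=z^{\mathrm T}h'(u)+\gamma(u),\qquad\partial^sm=s\gamma^{(s-1)}(u).$$

A quasi-interpolant $\bar\gamma$ from the second space (de Boor 2001, Chap. XII) satisfies

$$|\gamma(u)-\bar\gamma(u)|\le CL^{1-s}\sup_{|u'-u|\le C/L}|\gamma^{(s-1)}(u')|.$$

Take $t=-x\bar\gamma(u)$, so that $d=x(\partial m-\gamma+\bar\gamma)$. Since $L\ge cK$, (17) bounds $\sup_Q|d|$ by $CK$ times the supremum of $|m|$ over a bounded number of nearby cells. Hence $\|d\|_\infty\le CK\|m\|_\infty$. Summing over cells with (17) gives $\|d\|\le CK\|m\|$. □

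**Proof of Proposition 2** Put $u=x^{\mathrm T}\beta$, $v=-x_1\sin\phi+x_2\cos\phi$ and $\omega(u)=E[v^2\mid u]=(1-u^2)/(2\kappa+3)$. Then

$$q_0=\tfrac12(u^2-v^2)\sin2\phi+uv\cos2\phi.$$

The function $F$ is linear within distance $2$ of $q_0$, and $v$ is symmetric given $u$. So $q_\beta$ is obtained from $q_0$ by replacing $v^2$ with $\omega(u)$, and $|q_\beta-q_0|\le1/2$. Moreover $f_\beta=1/4$, both $g$ and $H$ can be taken polynomial in $u$, and

$$D_\beta=\frac{\cos2\phi}{\cos\phi}\{v^2-\omega(u)\},\qquad\Phi(\beta)=-\frac{\sin4\phi}{16\cos\phi}E[\{v^2-\omega(u)\}^2].$$

This verifies (A1)–(A6) in both cases, and (a) follows from Proposition 1.

For (b), fix $\beta=\beta_*$ and any minimizer $\hat g$. The statements below hold with probability tending to one. We have $P(u>1-t)\sim ct^8$, $K\asymp n^{1/7}$ and $L\asymp n^{1/9}$. The nine largest $u_i$ are at distances of order $n^{-1/8}$ from $1$ and from the nearest other observation. They therefore lie in the last knot interval $I_L$ of the second space. Each is also separated from all other observations by many knots of the first space.

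For each such $u_j$, we may alter $\hat g_0$ near $u_j$ without affecting any other observation. Thus $Y_j$ is fitted exactly, $\hat\psi_j=-1/2$, and $\hat g_0'(u_j)$ can be shifted by any $\lambda$ without changing the fitted values. This shift changes $\Phi_n(\beta_*)$ by

$$\frac{\lambda v_j\{\hat\psi_j-\pi(X_j)\}}{n\cos\phi},$$

where $\pi$ is the least squares fit of $(\hat\psi_i)$ in $\mathcal T_\beta$. Since $v_j\ne0$ almost surely, it suffices to show that $\pi(X_j)\ne-1/2$ for one of the nine points.

Suppose not. On each cell, members of $\mathcal S_\beta$ or $\mathcal T_\beta$ belong to the nine-dimensional space of polynomials $\pi_1(u)+\pi_2(u)v$ with $\deg\pi_1\le4$ and $\deg\pi_2\le3$. Almost surely, any nine design points determine such a polynomial, and none of these polynomials fits ten observations exactly. Hence $\pi\equiv-1/2$ over $I_L$. The normal equation for the last B-spline of the second space then forces $\hat\psi_i=-1/2$, that is, $Y_i\le\hat q(X_i)$, for all $u_i$ interior to $I_L$.

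Take a B-spline $B$ of the first space, in the standard normalization $0\le B\le1$, supported in the left half of $I_L$. The sum $\sum_iB(u_i)$ has mean of order $nK^{-1}L^{-7}\to\infty$ and variance at most its mean, so it exceeds $72$. At most $36$ observations in the support of $B$ are fitted exactly, and all the others lie strictly below the fit. Subtracting a small multiple of $B$ from $\hat g_0$ therefore lowers the check loss, a contradiction. □
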